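# Minimax Estimation of Time-Varying Coefficients and an Unknown Clearance Law in Deterministic Dynamic Models From a Few Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viral load is often modeled by $X'=Z(t)^Ta(t)-g(X)$, with the clearance law $g$ treated as known. We let both $g$ and the $d$ coefficients in $a$ be unknown, with known Hölder smoothness $s>1$. Each of $N$ subjects is observed with Gaussian noise at $2n+1$ regular times. For fixed $N$ the data lie on finitely many curves, along which time and state are confounded. We show that this need not slow estimation.

Suppose that three subjects share a covariate path. Suppose also that, on some time window, their velocities are nonzero, their ranges overlap sufficiently, and production and clearance are strictly monotone. Then $g$ can be estimated over their whole range, up to an additive constant, at the rate $n^{-s/(2s+3)}$. So can $a$, given $d-1$ further subjects in that range whose covariates complete a basis. This rate is minimax for either unknown even when the other is given.

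For subject-specific covariates, we obtain the rate $(Nn)^{-s/(2s+3)}$ on regions where the population has full support and neither production nor clearance is constant. This holds with probability $1-O(e^{-cN})$ over the cohort, for $N\le n^\nu$ with $\nu<1/s$. In contrast, in the model without covariates, two monotone trajectories with nonzero velocities do not determine $g$, and three give a strictly slower rate if production is constant.

KEY WORDS: Iterated function system; Longitudinal data; Minimax rate; Time-varying coefficient dynamic model; Two-stage estimation.

## 1. INTRODUCTION

Many biomedical processes are described by a balance between production and removal. In the HIV model of Ho et al. (1995), the viral load satisfies $X'(t)=P(t)-cX(t)$, where $P$ is the production rate and $c$ the clearance rate. Chen and Wu (2008a) let production depend on covariates, such as the CD4 count, through time-varying coefficients. Their method treats one subject and requires the clearance law to be known. In their application, clearance is taken to be linear and is fitted beforehand with a separate short-term model. They proposed the extension to several subjects as future work.

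We ask whether a small cohort can reveal the coefficients and the clearance law together, and at what price in accuracy. The model is

$$X_i'(t)=Z_i(t)^Ta(t)-g[X_i(t)],\qquad 0\le t\le1,\quad i=1,\dots,N,\tag{1}$$

$$Y_{ik}=X_i\big(k/(2n)\big)+\sigma e_{ik},\qquad k=0,\dots,2n.\tag{2}$$

The covariate paths $Z_i(t)\in\mathbb R^d$ are known and have first coordinate 1. The errors $e_{ik}$ are independent standard normal. The functions $a$ and $g$ and the initial values are unknown.

Existing rate results avoid this situation. Chen and Wu (2008a,b), Lian (2009), and Xue, Miao, and Wu (2010) specify the form of the dependence on the state. Paul, Peng, and Burman (2016) estimate an unknown law from one monotone trajectory at the rate $n^{-s/(2s+3)}$, but their equation is autonomous. Schötz (2024) and Schötz and Siebel (2024) treat general vector fields, for which the trajectories must eventually fill the region of interest. Loman, Browning, and Baker (2026) study the identifiability of unknown functions from noiseless data. The right side of (1) is additive in time and state, but the theory of Stone (1985) requires a joint design density. Here the pairs $(t,X_i(t))$ lie on $N$ curves, however often the subjects are measured.

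Our main result is that a fixed number of subjects can suffice to estimate each of $a$ and $g$ at the rate available when the other is known. To see the difficulty, consider subjects with a common production $P$. If subject 1 reaches at time $S(t)$ the level that subject 2 had at time $t$, then $g$ cancels:

$$P(S(t))-P(t)=X_1'(S(t))-X_2'(t).\tag{3}$$

Such comparisons link a given time to only countably many others. Two arbitrary times can be linked only approximately, by chains whose length grows with $n$, and a single link already carries an error of the target order. We show that, under a noncommutation condition, three subjects generate chains that both contract and branch. Contraction joins nearby times in logarithmically many steps. Branching averages the noise so that the errors of successive links are summable.

Several ingredients have earlier sources. Orbits of monotone maps were used for identification with discrete instruments by D'Haultfœuille and Février (2015) and Torgovitsky (2015). Our noncommutation condition is a failure of the Thomsen closure condition of web geometry (Blaschke and Bol 1938). The passage from disjoint intervals to contractions follows Schwartz (1963) and Sacksteder (1965). The choice of linear weights by worst-case bias and variance follows Donoho (1994) and Armstrong and Kolesár (2018). We prove the versions that we need.

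Section 2 defines the estimator, and Section 3 gives its rates and the lower bounds. Section 4 describes cohorts for which these rates are impossible. Confidence intervals, examples, and open questions occupy Sections 5–7. The proofs are in the Appendix.

## 2. A TWO-STAGE ESTIMATOR

Throughout, $s>1$, $L\ge1$, and $\sigma>0$ are known. Let $r$ be the largest integer below $s$. Write $\|f\|_s$ for the sum of $\|f^{(j)}\|_\infty$ over $j\le r$ and the $(s-r)$-Hölder constant of $f^{(r)}$. We assume that $|X_i(0)|\le L$, that each coordinate of $Z_i$ has norm at most $L$, and that $(a,g)$ belongs to

$$\Theta=\{(\alpha,\gamma):\ \|\alpha_l\|_s\le L\text{ on }[0,1]\text{ for }l\le d,\ \ \|\gamma\|_s\le L\text{ on }\mathbb R\}.$$

Unbounded laws such as $cx$ are covered by modifying them far from the trajectories. A *parameter* consists of $a$, $g$, and the initial values. Neighborhoods are taken in the supremum norm, within the parameter space. A parameter is *interior* if the norms of $g$ and of all the $a_l$ are below $L$.

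Adding the same constant to $a_1$ and $g$ leaves (1) unchanged. We therefore estimate *contrasts* $\ell(a,g)$. A *clearance contrast* is $g(x)-g(y)$. A *coefficient contrast* is a coordinate of $a(t)-g(y)e_1$, where $e_1=(1,0,\dots,0)^T$.

The first stage uses the observations with odd $k$. For each subject, compute a local polynomial fit of degree $\lceil s\rceil$, with the uniform kernel and bandwidth $h_1=(\log n/n)^{1/(2s+3)}$. Evaluate it at $0,1/n,\dots,1$ and interpolate linearly to obtain $\widetilde X_i$. Put

$$\varepsilon_n=n^{-(s+1)/(2s+3)}\log n.$$

The second stage uses the observations with even $k$. For weights $w=(w_{ik})$, let

$$\widehat\ell(w)=\sum_{i=1}^N\sum_{k=1}^nw_{ik}(Y_{i,2k}-Y_{i,2k-2}).$$

Let $w_i(t)$ be the step function equal to $w_{ik}$ on $((k-1)/n,k/n]$, and set $w_{i0}=w_{i,n+1}=0$. Then $\widehat\ell(w)$ has mean $\sum_i\int w_iX_i'$ and variance

$$v(w)^2=\sigma^2\sum_{i=1}^N\sum_{k=0}^n(w_{i,k+1}-w_{ik})^2.$$

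Whenever $\max_i\|\widetilde X_i-X_i\|_\infty\le\varepsilon_n$, its absolute bias for $\ell$ is at most

$$B(w)=\sup_{(\alpha,\gamma)\in\Theta}\Big|\ell(\alpha,\gamma)-\sum_i\int_0^1w_i\{Z_i^T\alpha-\gamma(\widetilde X_i)\}\,dt\Big|+L\varepsilon_n\sum_i\|w_i\|_1.\tag{4}$$

Let $\widehat w$ be the unique minimizer of the strictly convex function $B(w)^2+v(w)^2$. Our estimator $\widehat\ell$ is $\widehat\ell(\widehat w)$ truncated to $[-2L,2L]$. The same estimator is used in all of the upper bounds below.

## 3. ASYMPTOTIC RESULTS

### 3.1 Three Subjects With a Common Covariate Path

Suppose that subjects 1, 2, and 3 have the same covariate path and distinct initial values. They share the production $P=Z_1^Ta$, so their trajectories never cross.

A *window* is an open interval $I\subset(0,1)$ on whose closure the three velocities are nonzero and have the same sign. Label the subjects so that $X_1>X_2>X_3$ if this sign is negative, and in the reverse order otherwise. With inverses taken on $I$, define the *delay maps*

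$$S=X_1^{-1}\circ X_2,\qquad T=X_2^{-1}\circ X_3,\qquad R=S\circ T=X_1^{-1}\circ X_3.$$

These are increasing, partially defined maps of $I$ that move time forward. A *word* is a finite composition of $S^{\pm1}$ and $T^{\pm1}$, defined wherever all intermediate times lie in $I$. The *orbit* of a time is the set of its images under words.

**Condition NC.** For some window, every orbit contains a time $t$ at which $S(T(t))$ and $T(S(t))$ are both defined and are different.

**Theorem 1.** Fix $N\ge3$ and the covariate paths. Suppose that three subjects share a covariate path and satisfy Condition NC at a given parameter. Then there are a neighborhood $U$ of that parameter and a constant $C$ such that the following holds throughout $U$, for all $n\ge2$. Let $\mathcal R$ be the set of levels visited by the three subjects during $[0,1]$.

(a) Every clearance contrast with $x,y\in\mathcal R$ satisfies

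$$E(\widehat\ell-\ell)^2\le Cn^{-2s/(2s+3)}.\tag{5}$$

(b) Suppose that at time $t$ some $d$ subjects have states in $\mathcal R$ and linearly independent covariates. Then (5) holds for every coefficient contrast at $t$ with $y\in\mathcal R$. Here $C$ also depends on the norm of the inverse of their covariate matrix.

When $d=1$, part (b) applies at every time, and three subjects suffice. For general $d$ it can be applied with $N=d+2$. The next theorem verifies Condition NC under explicit assumptions, without any appeal to genericity.

**Theorem 2.** Suppose that $P$ is strictly monotone on a window $I$, and that $g$ is strictly monotone on the interval spanned by the three trajectories during $I$. Suppose also that there are times $\tau_0<\tau_1<\tau_2<\tau_3$ in $I$ with

$$X_1(\tau_j)=X_3(\tau_{j-1}),\qquad j=1,2,3.\tag{6}$$

Then Condition NC holds.

*Remark 1.* Condition (6) says that a staircase of three steps fits between the outer trajectories. The assumptions concern one window, but the conclusion of Theorem 1 covers the whole range.

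In particular, let $X$ be any solution with $P'(t)\,g'[X(t)]\,X'(t)\ne0$ at one time. Then any three distinct initial values close enough to $X(0)$ satisfy Theorem 2, because $R$ is close to the identity on a small fixed window.

### 3.2 Subject-Specific Covariates

Now let the pairs $(X_i(0),Z_i(\cdot))$ be independent draws from a population law $Q$ that obeys the bounds of Section 2. No two subjects need share a covariate path. Write $Z=(1,z^T)^T$ and $P(t,z)=(1,z^T)a(t)$, omitting $z$ when $d=1$.

**Theorem 3.** Let $I\subset(0,1)$ and $\mathcal R$ be open intervals, and let $\mathcal Z\subset\mathbb R^{d-1}$ be an open ball. Suppose that

1. for each $t\in I$, the support of $(X(t),z(t))$ contains $\mathcal R\times\mathcal Z$;
2. $g$ is not constant on $\mathcal R$, and $P$ is not constant on $I\times\mathcal Z$.

Fix compact intervals $I'\subset I$ and $\mathcal R'\subset\mathcal R$, and fix $0<\nu<1/s$. Then there are constants $C,c>0$ and a neighborhood $U$ of $(a,g)$ with the following property. With probability at least $1-Ce^{-cN}$ over the cohort,

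$$\sup_UE\{(\widehat\ell-\ell)^2\mid\text{cohort}\}\le C(Nn)^{-2s/(2s+3)}$$

for all $n\ge2$ with $N\le n^\nu$ and all contrasts with $t\in I'$ and $x,y\in\mathcal R'$.

The exceptional event does not depend on $n$. Thus a sufficiently large but fixed cohort attains the rate (5) with high probability as the visits become dense.

### 3.3 Optimality

For a set $U$ of parameters, write $\mathcal M_n(\ell,U)=\inf_{\tilde\ell}\sup_UE(\tilde\ell-\ell)^2$, where the infimum is over all estimators.

**Theorem 4.** Let $U$ be a neighborhood of an interior parameter. The following hold for large $n$.

(a) For any cohort with $N\le n$ and any coefficient contrast at a fixed $t\in(0,1)$,
$$\mathcal M_n(\ell,U)\ge c(Nn)^{-2s/(2s+3)},$$
even if $g$ is known.

(b) Fix the cohort and levels $x\ne y$. Suppose that no subject is at level $x$ at time 0, at time 1, or with zero velocity. Then $\ell=g(x)-g(y)$ satisfies
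$$\mathcal M_n(\ell,U)\ge cn^{-2s/(2s+3)},$$
even if $a$ is known.

*Remark 2.* These are the usual lower bounds for estimating a derivative. Together with Theorems 1 and 3, they show that ignorance of the other function does not cost even a logarithmic factor. For $s=2$ the rate is $n^{-2/7}$. The rate $n^{-2/5}$ stated by Chen and Wu (2008a) for twice differentiable coefficients therefore cannot hold locally uniformly in the present setting.

## 4. WHEN THE RATE CANNOT BE ATTAINED

The first obstruction is a shortage of subjects. Let $\mathbf Z(t)$ be the $N\times d$ matrix with rows $Z_i(t)^T$.

**Theorem 5.** Let $N\le d+1$, let the parameter be interior, and let $\mathbf Z(t)$ have rank $\min(N,d)$ for all $t$. If $N=d+1$, suppose in addition that

1. the trajectories do not meet, and all velocities are nonzero and of one sign on $[0,1]$;
2. each $d\times d$ minor of $\mathbf Z(t)$ vanishes either nowhere or everywhere.

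Then every neighborhood of $(a,g)$ contains a pair $(\tilde a,\tilde g)$ that gives the same trajectories, although $\tilde g-g$ is not constant on the levels visited.

Among such monotone cohorts, the number $d+2$ in Section 3.1 cannot be reduced. The second obstruction is a lack of variation.

**Theorem 6.** Let $d=1$ and $N=3$, with an interior parameter and distinct initial values. Let $\mathcal R$ be the interval spanned by the trajectories, and suppose that $a(t)\ne g(x)$ on $[0,1]\times\mathcal R$. If $a$ is constant, or if $g$ is constant on $\mathcal R$, then every neighborhood $U$ satisfies

$$\limsup_{n\to\infty}\ n^{2s/(2s+4)}\sup_{x,y\in\mathcal R}\mathcal M_n\big(g(x)-g(y),U\big)>0.$$

*Remark 3.* This loss occurs even when the parameter is identified. For constant $a$, the maps $S$ and $T$ are translations, by $p$ and $q$ say. Suppose that $p+q<1$ and that $p/q$ is irrational. By (3), the difference of two inputs that give the same trajectories has periods $p$ and $q$. It is then invariant under an irrational rotation of $[0,p+q)$, and hence constant. Thus identifiability alone does not imply (5).

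## 5. CONFIDENCE INTERVALS AND IMPLEMENTATION

The estimator requires no numerical solution of (1). The chains of comparisons appear only in the proofs, where they show that good weights exist. The convex program then finds weights that are at least as good.

The program also gives a confidence interval. With $z_{1-p/2}$ the standard normal quantile, take

$$\widehat\ell\pm\{B(\widehat w)+z_{1-p/2}\,v(\widehat w)\}.$$

By Lemma A.1, the coverage is at least $1-p-n^{-2}$ for large $n$. This holds uniformly over all parameters and all cohorts with $N\le n$, whether or not the contrast is identified. Under Theorem 1 or Theorem 3, the length is at most a constant multiple of the stated root mean squared rate, with probability at least $1-n^{-2}$. The user therefore does not have to check Condition NC to obtain a valid interval.

If the covariates are recorded only at the visits, they may be interpolated linearly. It then suffices to replace $L\varepsilon_n$ in (4) by $L\varepsilon_n+dL^2/n$, which changes none of the rates.

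## 6. EXAMPLES

### 6.1 Viral Decay Under Therapy

Let $P(t)=P_0e^{-\delta t}$ and $g(x)=cx$, with $P_0>0$ and $c>\delta>0$. Take three distinct initial values above $P_0/c$. Each velocity starts negative, and it stays negative because $(e^{ct}X_i')'=e^{ct}P'<0$. All three trajectories decrease to 0, so the top one eventually reaches every level of the bottom one.

Hence (6) holds once follow-up is long enough. After rescaling time, Theorems 1 and 2 give the rate (5) for production and clearance on a full nonparametric neighborhood of this model. The estimator uses neither the exponential form nor the linear form.

For a perfect drug, $P\equiv0$ and Theorem 6 applies instead. Time variation of the input thus makes three subjects more informative.

### 6.2 CD4 Counts as Covariates

Let $d=2$, and write the CD4 path as $z_i(t)=b_i+\xi_i(t)$, with $\xi_i$ smooth. Suppose that, given $\xi_i$, the pair $(X_i(0),b_i)$ has a positive density on a fixed open set.

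For each $t$ and $\xi_i$, the map $(X_i(0),b_i)\mapsto(X_i(t),z_i(t))$ is a homeomorphism, and it varies continuously with $t$. The support assumption of Theorem 3 therefore holds on some box around any $t_*\in(0,1)$. The second assumption holds if $a_2(t_*)\ne0$ and $g$ is strictly increasing. The CD4 effect near $t_*$ can then be estimated at the minimax rate without a separate experiment for clearance.

## 7. SUMMARY AND DISCUSSION

Under the conditions of Section 3, finitely many trajectories separate time-varying coefficients from a nonparametric clearance law at no cost in the rate. In the model without covariates, three monotone trajectories can achieve this, while two do not even identify the model.

Some limitations remain. The constants may be large, particularly when the three trajectories are very close. The smoothness class is assumed known, and the subjects share $a$ and $g$. The count $d+2$ is proved only when three subjects share a covariate path. For subject-specific covariates, Theorem 3 needs a larger number that depends on the population. Whether $d+2$ subjects typically give the optimal rate in that case is open.

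## APPENDIX: PROOFS OF THEOREMS

The assumptions of Section 2 are in force. They imply that the $X_i$ are uniformly bounded in the norm $\|\cdot\|_{s+1}$. Constants may change from line to line.

Keep the true trajectories fixed. For an arbitrary pair $(\alpha,\gamma)$, define

$$V_i(t)=Z_i(t)^T\alpha(t)-\gamma[X_i(t)].$$

We regard $V_i(t)$ as a linear functional of $(\alpha,\gamma)$. On $\Theta$ we have $\|V_i\|_s\le C$, and at the true pair $V_i=X_i'$.

We say that a linear functional $\ell$ has *cost at most* $C_0$ if, for every $h\in(0,1/2]$, there are smooth functions $\psi_i$ supported in $[0,1]$ with

$$\sup_\Theta\Big|\ell-\sum_i\int\psi_iV_i\Big|\le C_0h^s,\qquad\sum_i\|\psi_i'\|_2\le C_0h^{-3/2},\qquad\sum_i\|\psi_i\|_1\le C_0\log\frac1h.\tag{A.1}$$

Cost is subadditive and absolutely homogeneous in $\ell$.

**Lemma A.1.** Let $N\le n$ and let $n$ be large.

(i) The event $\mathcal A=\{\max_i\|\widetilde X_i-X_i\|_\infty\le\varepsilon_n\}$ has probability at least $1-n^{-2}$. Given the first stage, $\widehat\ell(\widehat w)$ is normal with variance $v(\widehat w)^2$, and on $\mathcal A$ its absolute bias is at most $B(\widehat w)$.

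(ii) Let $N\le n^\nu$ with $\nu<1/s$. Suppose that the cohort contains $m$ disjoint groups, within each of which $\ell$ has cost at most $C_0$. Then $B(\widehat w)+v(\widehat w)\le C(mn)^{-s/(2s+3)}$ on $\mathcal A$, and $E(\widehat\ell-\ell)^2\le C(mn)^{-2s/(2s+3)}$.

*Proof.* On a regular grid, the local polynomial fit has bias $O(h_1^{s+1})$ and variance $O(1/(nh_1))$, uniformly on $[0,1]$ (Tsybakov 2009, Sec. 1.6). The bias and the interpolation error are $o(\varepsilon_n)$, and $nh_1\varepsilon_n^2\ge\log^2n$. A Gaussian tail bound at the $N(n+1)$ grid values gives the probability of $\mathcal A$. The rest of (i) follows from (4) and the independence of the two stages.

For (ii), take $h=(mn)^{-1/(2s+3)}$ in (A.1) for each group. Let $w_{ik}$ be the average of $\psi_i/m$ over the $k$th cell, and give unused subjects weight 0. The Cauchy–Schwarz inequality gives

$$\sum_k(w_{i,k+1}-w_{ik})^2\le\frac{\|\psi_i'\|_2^2}{m^2n}.$$

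Hence $v(w)^2\le C/(mnh^3)=Ch^{2s}$. Since $V_i$ and $\gamma$ are Lipschitz, on $\mathcal A$ we have

$$B(w)\le Ch^s+C(n^{-1}+\varepsilon_n)\log(1/h)\le Ch^s.$$

The last step uses $s(1+\nu)<s+1$. The minimizer $\widehat w$ does at least as well as $w$. Because of the truncation, the complement of $\mathcal A$ contributes at most $16L^2n^{-2}$ to the risk. ∎

It now suffices to bound costs. Small values of $n$ are absorbed into the constants.

**Lemma A.2.** Let $0<b\le1/2$. Let $\mu$ be a signed measure on $[0,1]$ with total variation at most 1, and suppose that $|\mu|$ gives mass at most $\omega$ to every interval of length $b$. Then there is a smooth $\psi$ supported in $[0,1]$ with

$$\sup_\Theta\Big|\int V_i\,d\mu-\int\psi V_i\Big|\le Cb^s,\qquad\|\psi\|_1\le C,\qquad\|\psi'\|_2\le C\omega^{1/2}b^{-3/2}.$$

In particular, the functionals $V_i(t)$ have uniformly bounded cost.

*Proof.* Choose a smooth kernel $K$ supported in $[0,1]$, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put

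$$\psi(u)=\int b^{-1}K\{\pm(u-t)/b\}\,\mu(dt),$$

with the plus sign for $t\le1/2$ and the minus sign otherwise. Taylor's theorem gives the first bound, and the second is immediate. The third follows from $\|\psi'\|_1\le C/b$ and $\|\psi'\|_\infty\le C\omega/b^2$. For the last claim, take a point mass and $b=h$. ∎

The next lemma turns contraction and branching into bounded cost. Let $u$ stand for either $\gamma$ or $Z_1^T\alpha$. Consider a compact interval $J$, finitely many $C^1$ maps $f_e:J\to J$ with nonvanishing derivatives, and continuous weights $p_e\ge0$ with $\sum_ep_e=1$. Define

$$M\phi(x)=\sum_ep_e(x)\,\phi(f_e(x)).$$

We call $J$ a *hub for $u$* if the following hold for some $\rho,q\in(0,1)$.

* **(H1)** For all $(\alpha,\gamma)$ and $x\in J$, we have $u(x)-Mu(x)=\sum_jc_j(x)V_{i_j}(\tau_j(x))$. The sum is finite, the $c_j$ are continuous, and the maps $\tau_j:J\to[0,1]$ are $C^1$ with nonvanishing derivatives.
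* **(H2)** $\operatorname{Lip}(M\phi)\le\rho\operatorname{Lip}(\phi)$ for every Lipschitz $\phi$.
* **(H3)** $\sum_{e:\,y\in f_e(J)}\sup_Jp_e\le q$ for every $y$.

**Lemma A.3.** If $J$ is a hub for $u$, then $u(x)-u(y)$ has uniformly bounded cost for $x,y\in J$.

*Proof.* Let $\mu_k^x$ be the probability measure defined by $\int\phi\,d\mu_k^x=M^k\phi(x)$. Let $m_k(b)$ be the supremum of $\mu_k^x(B)$ over $x\in J$ and intervals $B$ of length $b$.

Choose $\lambda\in(0,1)$ below all the $|f_e'|$. Choose $\eta>0$ smaller than the distance between any two disjoint images $f_e(J)$. The images that meet an interval $B$ of length $b\le\eta$ then intersect pairwise. Being intervals, they have a common point. Each $f_e^{-1}(B)$ is an interval of length at most $b/\lambda$, so (H3) gives

$$m_k(b)\le q\,m_{k-1}(b/\lambda),\qquad b\le\eta.$$

Iterate until either the index reaches 0 or the length exceeds $\eta$. With $\kappa=\log q/\log\lambda>0$, this yields

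$$m_k(b)\le q^k+(b/\eta)^\kappa.\tag{A.2}$$

Given $h$, let $k_h=\lceil s\log h/\log\rho\rceil$. By (H2), uniformly on $\Theta$,

$$u(x)-u(y)=\sum_{k<k_h}\int(u-Mu)\,d(\mu_k^x-\mu_k^y)+O(h^s).$$

By (H1), the $k$th term is a sum of a fixed number of integrals $\int V_i\,d\mu$. Each such $\mu$ has total variation at most $C$. By (A.2) and the assumption on the $\tau_j$, the measure $|\mu|$ gives mass at most $C(q^k+b^\kappa)$ to intervals of length $b$.

Put $\omega_k=\max(q^k,h^\kappa)$, and apply Lemma A.2 to the $k$th term with bandwidth $b_k=h\omega_k^{1/6}$. The bias is at most $Ch^s\omega_k^{s/6}$. The derivative norm is at most

$$C\omega_k^{1/2}b_k^{-3/2}=Ch^{-3/2}\omega_k^{1/4},$$

and the $L^1$ norm is at most $C$. For each fixed $\theta>0$,

$$\sum_{k<k_h}\omega_k^\theta\le(1-q^\theta)^{-1}+k_hh^{\kappa\theta}\le C.$$

Summing over $k$ therefore gives (A.1). ∎

### Proof of Theorem 1

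Reflecting the state if necessary, assume that the velocities are negative on the window $I$. Put $\beta=Z_1^T\alpha$. For all $(\alpha,\gamma)$,

$$\beta(St)-\beta(t)=V_1(St)-V_2(t),\qquad\beta(Tt)-\beta(t)=V_2(Tt)-V_3(t).\tag{A.3}$$

Hence, for any word $f$, the difference $\beta(f(t))-\beta(t)$ is a finite sum of the form in (H1). The velocities are Lipschitz and bounded away from 0 on $I$. So the logarithms of the derivatives of $S^{\pm1}$ and $T^{\pm1}$ are bounded and Lipschitz.

By Condition NC, $R$ is defined at some time $t_*$. Fix a compact interval $I_0\subset I$ whose interior contains $[t_*,Rt_*]$. The map $R$ is defined to the left of $t_*$, and $R^{-1}$ is defined to the right of $Rt_*$. Also, $Rt-t$ is bounded below by a positive constant. Thus a power of $R$ with bounded exponent moves any point of $I$ into $(t_*,Rt_*]$.

**Step 1: Contracting words.** We show that for every $x\in I$ there are words $f_k$ such that

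$$f_k(x)\in\operatorname{int}I_0,\qquad f_k'(x)\to0,\qquad\{f_k(x)\}\text{ is infinite}.\tag{A.4}$$

The orbit of $x$ contains a time $t'$ with $STt'\ne TSt'$. The argument is symmetric in $S$ and $T$, so assume that $STt'<TSt'$. For $t$ slightly below $t'$, the point $STt'$ lies in the open interval $G=(STt,TSt)$. We may therefore assume that $x\in G$.

Define $F$ on $[t,TSt)$ by

$$F=S\ \text{ on }[t,Tt),\qquad F=T^{-1}\ \text{ on }[Tt,TSt).$$

The two images are $[St,STt)$ and $[t,St)$. So $F$ is an injective self-map whose image misses $G$. It follows that the sets $F^k(G)$, $k\ge0$, are pairwise disjoint. In particular, at most one point of $G$ is ever mapped to the cut point $Tt$.

Remove that point, if it exists, and let $A$ be a component of the remainder of $G$ with $x\in\overline A$. By induction, $F^k$ agrees on $A$ with a single word $f_k$. This word is defined on $\overline A$ and takes values in $[t,TSt]$.

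The intervals $f_k(A)$ are disjoint. By the chain rule, the oscillation of $\log f_k'$ on $\overline A$ is therefore at most $C\sum_{j<k}|f_j(A)|\le C$. Hence

$$f_k'(x)\le C|f_k(A)|/|A|\to0.$$

A point lies in the closures of at most two of these intervals, so $\{f_k(x)\}$ is infinite. Composing with bounded powers of $R$ gives (A.4).

**Step 2: Every orbit enters a hub.** By (A.4) and compactness, there is an $r>0$ with the following property. Each $x\in I_0$ has a word that sends $x$ into $I_0$, is defined on $[x-r,x+r]$, and has derivative at most $1/4$ there.

Call a subset of $I$ invariant if it is a union of orbits. Words have open domains, so the relative closure of an invariant set is invariant. Every nonempty invariant set meets the compact set $I_0$. By Zorn's lemma, the closure of any given orbit thus contains a minimal nonempty, relatively closed, invariant set $\Lambda$.

Every orbit in $\Lambda$ is dense in $\Lambda$. The nonisolated points of $\Lambda$ form a closed invariant set, which is nonempty by (A.4). So $\Lambda$ has no isolated points.

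Start from $x_0\in\Lambda\cap I_0$ and apply the words above successively, obtaining $x_1,x_2,\ldots\in\Lambda\cap I_0$. Choose $j<k$ with $|x_j-x_k|<r/2$. The word $f$ leading from $x_j$ to $x_k$ maps $B=[x_j-r,x_j+r]$ into its interior, with $f'\le1/4$. Its fixed point $p=\lim_mf^m(x_j)$ lies in $\Lambda\cap\operatorname{int}B$.

Since $p$ is not isolated in $\Lambda$ and its orbit is dense, some word $\varphi$ satisfies $\varphi(p)\in\operatorname{int}B\setminus\{p\}$. Choose a compact interval $J\subset B$, centered at $p$, with $\varphi(J)\subset B\setminus\{p\}$.

For large $m$, the word $f_1=f^m\circ\varphi$ maps $J$ into its interior with derivative at most $1/4$. Its image misses $p$, because $f$ is injective and fixes $p$. For large $m'$, the word $f_0=f^{m'}$ maps $J$ into $\operatorname{int}J\setminus f_1(J)$.

Give $f_0$ and $f_1$ weight $1/2$ each. Then (H1) follows from (A.3), and (H2) and (H3) hold with $\rho=q=1/2$. Thus $J$ is a hub for $\beta$. The given orbit enters $\operatorname{int}J$, because its closure contains $p$.

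**Step 3: From hubs to the whole range.** Each $t\in I_0$ has a neighborhood that one word maps into the interior of a hub. By (A.3) and Lemma A.3, differences of $\beta$ within that neighborhood have bounded cost. Finitely many such neighborhoods cover $I_0$. By chaining them, all differences of $\beta$ on $I_0$ have bounded cost.

Put $x_*=X_1(t_*)$. Call a set of levels *resolved* if $\gamma(x)-\gamma(x_*)$ has uniformly bounded cost on it. Let $D(t)=[X_3(t),X_1(t)]$. Since $\gamma[X_1(t)]=\beta(t)-V_1(t)$, the set $X_1([t_*,Rt_*])=D(t_*)$ is resolved.

The trajectories never meet. So there is a $\delta>0$ such that $X_2(t')\in D(t)$ whenever $t,t'\in[0,1]$ and $|t'-t|\le\delta$. Suppose that $D(t)$ is resolved. The identity

$$\gamma[X_i(t')]=\gamma[X_2(t')]+V_2(t')-V_i(t'),\qquad i=1,3,$$

resolves every level visited by subject 1 or 3 within time $\delta$ of $t$. By the intermediate value theorem, these levels and $D(t)$ together cover each such $D(t')$. After finitely many steps, $\mathcal R=\bigcup_tD(t)$ is resolved.

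This bounds the cost of the contrasts in part (a). For part (b), solve the $d$ linear equations

$$Z_i(t)^T\{\alpha(t)-\gamma(y)e_1\}=V_i(t)+\gamma[X_i(t)]-\gamma(y),\tag{A.5}$$

whose right sides have bounded cost.

**Step 4: Uniformity.** Step 3 used finitely many words on compact intervals. It relied only on inclusions into open intervals, disjointness of compact images, upper and lower bounds on derivatives, and separation of the trajectories. By Gronwall's inequality and (1), a small change of the parameter in the supremum norm changes $X_i$ and $X_i'$ uniformly little. All these properties therefore persist on a neighborhood $U$, with common constants. Lemma A.1 with $m=1$ completes the proof. ∎

### Proof of Theorem 2

Again assume negative velocities. Let $X(t,u)$ solve $X'=P-g(X)$ with $X(0,u)=u$, and let $u_3<u_2<u_1$ be the three initial values. Because $g$ is monotone, $\partial_tX<0$ on $I\times[u_3,u_1]$. Define

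$$W(t,u)=-\frac{\partial_uX}{\partial_tX}=\frac{\partial_uX}{g(X)-P}>0.$$

Since $\partial_t\log\partial_uX=-g'(X)$, differentiation gives

$$\partial_t\log W(t,u)=\frac{P'(t)}{g[X(t,u)]-P(t)}.\tag{A.6}$$

Define $H_{u,u'}(t)\in I$ by $X(H_{u,u'}(t),u')=X(t,u)$. As a function of $u'$, it solves $\partial_{u'}H=W(H,u')$. We have $T=H_{u_3,u_2}$ and $S=H_{u_2,u_1}$.

Fix $t$ such that $R^2t$ is defined. All times below lie between $t$ and $STSt\le R^2t$, and hence in $I$. We show that $STt\ne TSt$.

For $u\in(u_2,u_1]$, put $y=H_{u_2,u}(t)$. For $u'\in[u_3,u_2]$, put $\tau=H_{u_3,u'}(y)$ and

$$\Delta(u')=\log\frac{H_{u_3,u'}'(y)\,W(y,u)}{W(\tau,u)}.$$

Then $\Delta(u_3)=0$. By the variational equation and (A.6),

$$\begin{aligned}\Delta'(u')&=W(\tau,u')\{\partial_t\log W(\tau,u')-\partial_t\log W(\tau,u)\}\\&=W(\tau,u')\,P'(\tau)\,\frac{g[X(\tau,u)]-g[X(\tau,u')]}{\partial_tX(\tau,u)\,\partial_tX(\tau,u')}.\end{aligned}$$

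Wherever this is nonzero, its sign is determined by the directions of monotonicity of $P$ and $g$. It is not identically zero, because $\tau$ sweeps out an interval of positive length on which $P$ is strictly monotone. Evaluating $\Delta$ at $u_2$ shows that

$$T'(y)W(y,u)-W(Ty,u)$$

is nonzero, with the same sign for all $u\in(u_2,u_1]$.

Now let $\Phi(u)=H_{u,u_1}\circ T\circ H_{u_2,u}(t)$. Then $\Phi(u_2)=STt$ and $\Phi(u_1)=TSt$. Using $\partial_uH_{u,u_1}(\cdot)=-H_{u,u_1}'(\cdot)W(\cdot,u)$, we find

$$\Phi'(u)=H_{u,u_1}'(Ty)\{T'(y)W(y,u)-W(Ty,u)\}.$$

So $\Phi$ is strictly monotone, and $STt\ne TSt$.

By (6), $R^3\tau_0$ is defined. Hence $R^2$ is defined on $(\tau_0,R\tau_0]$. Every orbit meets this interval, so Condition NC holds. ∎

### Proof of Theorem 3

The admissible pairs $(X(0),Z)$ form a compact set in the supremum norm, and $(X(t),z(t))$ depends continuously on the pair. So for every $(t,x,z)\in I\times\mathcal R\times\mathcal Z$, some subject in the support of $Q$ has state $x$ and covariate $z$ at time $t$. We construct a finite template of such subjects for which all the contrasts have bounded cost.

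**Step 1: Transfers.** Let $x,y\in\mathcal R$, and choose $(t,z)$ with $P(t,z)\ne g(x)$. Take one subject, labeled 0, that passes through $(x,z)$ at time $t$. Take $d$ further subjects that pass through $(y,z^{(l)})$ at time $t$, where the $z^{(l)}$ are the vertices of a small simplex in $\mathcal Z$ with barycenter $z$.

For $x'$ near $x$, put $\tau=X_0^{-1}(x')$, using the local inverse near $t$, and put $f_l(x')=X_l(\tau)$. Let $p_l(x')$ be the barycentric coordinates of $z_0(\tau)$ with respect to the points $z_l(\tau)$. Then $\sum_lp_lZ_l(\tau)=Z_0(\tau)$, so $\alpha$ cancels in

$$\gamma(x')-\sum_lp_l(x')\gamma(f_l(x'))=\sum_lp_l(x')V_l(\tau)-V_0(\tau).\tag{A.7}$$

We call this a *transfer* from $x$ to $y$. At $x'=x$,

$$p_l=\frac1d,\qquad f_l=y,\qquad f_l'=\frac{P(t,z^{(l)})-g(y)}{P(t,z)-g(x)}.$$

Once $(t,x,z)$ and the simplex are fixed, $p_l$ and $f_l'$ are Lipschitz on a neighborhood of $x$. Neither the neighborhood nor the Lipschitz constants depend on $y$ or on the subjects chosen.

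**Step 2: A hub.** Choose $x_0,y_0\in\mathcal R$ with $g(x_0)\ne g(y_0)$. The values of $P$ fill an interval of positive length. So we can choose distinct values $P_j=P(t_j,z_j)$, $j=1,2$, in the same component of $\mathbb R\setminus\{g(x_0),g(y_0)\}$. Put

$$\rho_0=\frac{\{P_1-g(y_0)\}\{P_2-g(x_0)\}}{\{P_1-g(x_0)\}\{P_2-g(y_0)\}}>0.$$

The numerator minus the denominator is $(P_1-P_2)\{g(y_0)-g(x_0)\}\ne0$. Exchanging the two indices if necessary, we have $\rho_0<1$.

Compose a transfer from $x_0$ to $y_0$ at $(t_1,z_1)$ with a transfer from $y_0$ to $x_0\pm\zeta\eta$ at $(t_2,z_2)$, giving each sign weight $1/2$. Here $\zeta>0$ is chosen below and $\eta>0$ is small. This gives an operator $M_0$ with $2d^2$ maps on $J=[x_0-\eta,x_0+\eta]$.

Rescale $J$ to $[-1,1]$ and let $\eta\to0$. The maps converge in $C^1$ to affine maps $\xi\mapsto\rho_e\xi\pm\zeta$. The weights converge uniformly to $1/(2d^2)$, and their rescaled Lipschitz constants tend to 0. The $\rho_e$ do not depend on $\zeta$, and they tend to $\rho_0$ as the simplices shrink.

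Fix the simplices so that all $\rho_e\in(0,1)$, and take $\zeta=(1-\max_e\rho_e)/2$. The limit maps then send $[-1,1]$ into its interior. A plus map and a minus map have fixed points of opposite signs. So, for some $k$, their $k$th iterates have disjoint images.

We check that $M=M_0^k$ makes $J$ a hub for $\gamma$ when $\eta$ is small. Condition (H1) follows by iterating (A.7). For (H2), use $\sum_ep_e=1$ to obtain

$$\operatorname{Lip}(M\phi)\le\Big\{\max_e\|f_e'\|_\infty+|J|\sum_e\operatorname{Lip}(p_e)\Big\}\operatorname{Lip}(\phi),$$

where $f_e$ and $p_e$ now refer to $M$. The factor in braces has a limit below 1. Finally, every point misses one of the two disjoint images. So the sum in (H3) is at most $1-(2d^2)^{-k}+o(1)$.

Fix such an $\eta$. By Lemma A.3, differences of $\gamma$ on $J$ have bounded cost.

**Step 3: The template.** For each $x\in\mathcal R'$, take a transfer from $x$ to $x_0$. One exists because $P$ is not constant. By (A.7), $\gamma(x')-\gamma(x_0)$ has bounded cost for $x'$ near $x$.

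For each $t\in I'$, take $d$ subjects at level $x_0$ at time $t$, with linearly independent covariates. By (A.5), the coordinates of $\alpha(t')-\gamma(x_0)e_1$ have bounded cost for $t'$ near $t$.

By compactness, finitely many subjects, say $m_0$, give bounded cost for all the contrasts in the theorem.

The inclusions and strict inequalities used above persist when these subjects and $(a,g)$ are changed slightly in the supremum norm. The Lipschitz bounds also persist, since they come from Section 2 and the nondegeneracy of the simplices and velocities. Hence there are a neighborhood $U$ of $(a,g)$ and a neighborhood of the template on which the costs have a common bound.

The neighborhood of the template has positive probability under $Q^{m_0}$. Split the cohort into $\lfloor N/m_0\rfloor$ blocks of size $m_0$. By Hoeffding's inequality, at least $cN$ blocks fall in that neighborhood, with probability at least $1-Ce^{-cN}$. Apply Lemma A.1 with $m\ge cN$. ∎

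### Proof of Theorem 4

We use the two-point bound (Tsybakov 2009, Thm. 2.2). If two parameters have Kullback–Leibler divergence at most $C$ and their contrasts differ by $\delta$, then every estimator has mean squared error at least $c\delta^2$ at one of them.

Compare $(a,g)$ with $(a+\alpha,g+\gamma)\in\Theta$, keeping the initial values fixed. Let $D_i$ be the change in the $i$th trajectory. Let $A_i(t)=\int_0^tV_i$, with $V_i$ evaluated at the perturbation $(\alpha,\gamma)$. Then $|D_i'-V_i|\le L|D_i|$, and Gronwall's inequality gives

$$\|D_i-A_i\|_\infty\le Le^L\|A_i\|_1.\tag{A.8}$$

The divergence equals $\sum_{i,k}D_i(k/(2n))^2/(2\sigma^2)$.

Choose a smooth $\phi$ supported in $[-1,1]$, with $\phi(0)=1$ and $\int\phi=0$. Put $h=(Nn)^{-1/(2s+3)}$ and $\delta=\epsilon h^s$. For part (a), perturb only the relevant coefficient, by $\delta\phi((\cdot-t)/h)$. For part (b), perturb only $g$, by $\delta\phi((\cdot-x)/h)$. For small fixed $\epsilon$ and large $n$, the new parameter lies in $U$, and the contrast changes by $\delta$.

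In both cases $V_i=O(\delta)$ on a bounded number of intervals of length $O(h)$, and $V_i=0$ elsewhere. The integral of $V_i$ over each such interval is $O(\delta h^2)$. In case (a), this holds because $\int\phi=0$ and $Z_i$ is Lipschitz. In case (b), it follows from the substitution $\xi=X_i(t)$, because $1/X_i'$ is Lipschitz near each crossing.

By (A.8), $D_i=O(\delta h)$ on those intervals and $D_i=O(\delta h^2)$ elsewhere. Since $nh\ge1$, the divergence is at most $CNn\delta^2h^3=C\epsilon^2$. ∎

### Proof of Theorem 5

It suffices to find $(\alpha,\gamma)$ with finite Hölder norms such that all $V_i\equiv0$ and $\gamma$ is not constant on the levels visited. Then $(a+\epsilon\alpha,g+\epsilon\gamma)$ gives the same trajectories and lies in the given neighborhood for small $\epsilon$.

If $N\le d$, take any smooth, compactly supported $\gamma$ that is not constant on those levels, and solve for $\alpha$ with a right inverse of $\mathbf Z(t)$. (We exclude here the degenerate case in which only one level is ever visited, where there is no clearance contrast to estimate.)

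Let $N=d+1$, and assume that the velocities are negative. The signed minors give a vector $c(t)$, of class $C^s$, that spans the left null space of $\mathbf Z(t)$. We need

$$\sum_ic_i(t)\gamma[X_i(t)]=0,\qquad0\le t\le1.\tag{A.9}$$

Given (A.9), the choice $\alpha=(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T(\gamma[X_i])_{i\le N}$ makes all $V_i$ vanish.

Call subject $i$ active if $c_i$ never vanishes. The intercept gives $\sum_ic_i=0$, so at least two subjects are active. Let $X_+$ and $X_-$ be the highest and lowest active trajectories.

On $[X_-(0),\infty)$, let $\gamma$ be a nonzero smooth bump that is supported just below $X_+(0)$ and vanishes near every $X_i(0)$. Extend it downward by

$$\gamma[X_-(t)]=-\sum_{i\ne-}\frac{c_i(t)}{c_-(t)}\,\gamma[X_i(t)].$$

The active levels on the right exceed $X_-(t)$ by a fixed positive amount. So this defines $\gamma$ down to $X_-(1)$ in finitely many steps, each of which preserves the class $C^s$. The right side vanishes for $t$ near 0, so the two definitions join smoothly. Extend $\gamma$ to a compactly supported $C^s$ function on $\mathbb R$. Then (A.9) holds. ∎

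### Proof of Theorem 6

If $a$ is constant, let $\tau$ be an antiderivative of $1/(a-g)$ near $\mathcal R$. If $g$ is constant on $\mathcal R$, let $\tau(x)=x$. In either case,

$$\tau[X_i(t)]=\varphi(t)+p_i,\qquad p_1=0,\quad p_2\ne0,$$

where $\varphi=\tau\circ X_1$ has a nonvanishing Lipschitz derivative.

By Dirichlet's approximation theorem, there are infinitely many positive integers $k$ for which $kp_3/p_2$ is within $1/k$ of an integer. For such $k$, put $\lambda=2\pi k/|p_2|$ and $\delta=\epsilon\lambda^{-s}$. Take

$$\alpha=\delta\cos(\lambda\varphi),\qquad\gamma=\delta\cos(\lambda\tau),$$

with $\gamma$ multiplied by a fixed smooth cutoff equal to 1 on $\mathcal R$. For small $\epsilon$ and large $k$, the perturbed parameter lies in $U$.

We have $V_1=V_2=0$. Also, for some $\theta$ with $|\theta|\le2\pi/k$,

$$V_3=2\delta\sin(\theta/2)\sin(\lambda\varphi+\theta/2).$$

Integration by parts gives $\|A_3\|_\infty\le C\delta\lambda^{-2}$. By (A.8), the divergence is at most $Cn\delta^2\lambda^{-4}$. This is bounded for $n=\lfloor\lambda^{2s+4}\rfloor$.

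For large $k$, there are $x,y\in\mathcal R$ with $\gamma(x)-\gamma(y)=2\delta\asymp n^{-s/(2s+4)}$. The two-point bound completes the proof. ∎
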